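# The Upload Cost of Differentially Private Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much each client must upload to train a smooth nonconvex model under differential privacy and secure aggregation. Consider $d$ parameters, $n\le d^2$ clients and a concentrated privacy budget $\rho\le1$. If each client uploads $b$ bits in total and joins $k$ rounds, the best achievable gradient norm is, up to logarithmic factors and the trivial cap of $1$,

$$\Big(\frac{d}{n^2\rho\,\kappa}\Big)^{1/4}+\Big(\frac1{n\kappa}\Big)^{1/3}+\Big(\frac d{n^2\rho}\Big)^{1/3},\qquad \kappa=\min\{k,\ b/d\}.$$

The lower bound allows every finite abelian group, every compressor, adaptive cohorts and exponentially many local gradient evaluations. Reaching the best private accuracy $\alpha$ therefore costs $\tilde\Theta(d/\alpha)$ bits per client, and compression can save only logarithmic factors. Using each client once is polynomially worse than reusing clients, even with a trusted aggregator, as long as participation is public. A protocol based on the discrete Gaussian mechanism attains the whole curve.

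## 1 Introduction

Federated learning (FL) trains a model over many rounds, and each round draws on two budgets of the participating clients: privacy and upload bandwidth. The standard way to protect clients from the server is to add discrete noise to their updates and reveal only a modular sum, using secure aggregation.

The cost of one such round is known up to logarithms (Chen et al., 2022). This does not determine the cost of training. A protocol is free to choose how many rounds to run, whom to call, and how hard to compress each message.

Two early systems made opposite choices. The experiments for cpSGD (Agarwal et al., 2018) use each client once and so avoid composition. D²P-Fed (Wang, Jia and Song, 2020) calls clients repeatedly. Its authors argue that tighter composition lowers the total communication needed to reach a given gradient norm. That argument compares two upper bounds. It leaves open whether clients have to be reused, and how many bits training requires.

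We answer both questions. Write

$$\alpha^*=\min\Big\{1,\ \Big(\frac{d}{n^2\rho\,\kappa}\Big)^{1/4}+\Big(\frac1{n\kappa}\Big)^{1/3}+\Big(\frac d{n^2\rho}\Big)^{1/3}\Big\},\qquad\kappa=\min\{k,b/d\}.\tag{1}$$

**Theorem 1 (Privacy–communication–accuracy trade-off).** *There are absolute constants $n_0,c,C>0$ such that the following holds for $n_0\le n\le d^2$, $0<\rho\le1$ and $k,b\ge1$. Consider secure-aggregation protocols (Definition 2) with privacy budget $\rho$, $k$ participations and $b$ uploaded bits per client.*

1. *Some polynomial-time protocol has accuracy $\alpha^*\log^Cd$.*
2. *No protocol with at most $e^{cd}$ rounds, and at most $e^{cd}$ local queries per client per round, has accuracy below $c\,\alpha^*$.*

The main content is the first term of (1), in which privacy and communication multiply. The last term is the familiar rate of private variance reduction, and it marks where further communication stops helping. Solving for $b$, with $k$ unrestricted, shows that a gradient norm $\alpha$ above this floor costs

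$$b=\tilde\Theta\Big(\frac{d^2}{n^2\rho\,\alpha^4}+\frac d{n\alpha^3}\Big)\quad\text{bits per client.}$$

The proof builds losses that force the server to learn about $1/\alpha$ hidden vectors, one after another. Each vector takes $\Omega(d)$ nats of public information, and only $O(\alpha n)$ clients can supply it. Suppose a round has $m$ of these clients, messages of $b_t$ bits and privacy cost $\rho_t$. It then reveals at most $\min\{b_t,m^2\rho_t\}\le m\sqrt{b_t\rho_t}$ nats. Summing over rounds gives $d/\alpha\lesssim\alpha n\sqrt{b\rho}$.

## 2 Related Work

Quantization with random rotation goes back to Suresh et al. (2017). It has been combined with binomial noise (Agarwal et al., 2018), discrete Gaussian noise (Wang et al., 2020; Kairouz et al., 2021a) and Skellam noise (Agarwal et al., 2021). Chen et al. (2022) show that one unbiased private mean costs $\tilde\Theta(\min\{n^2\varepsilon^2,d\})$ bits per client. We use their observation that the server sees no more bits than one client sends. Bounds for a single mean cannot exceed $\tilde O(d)$, whereas ours reach $d/\alpha$.

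For nonconvex empirical risk, Arora et al. (2023), Tran and Cutkosky (2022) and Murata and Suzuki (2023) obtain a privacy term of $(\sqrt d/n\varepsilon)^{2/3}$. Arora et al. also argue informally that noisy gradient methods cannot improve it. They give a single-pass algorithm with population rate $n^{-1/3}+(\sqrt d/n\varepsilon)^{1/2}$. Our algorithm adapts their tree of gradient differences, which builds on Fang et al. (2018) and Asi et al. (2021). We claim no novelty for that estimator.

The closest lower bound is due to Menart and Nikolov (2025). For nonsmooth convex losses, they show that each of many hidden vectors costs $\Omega(d)$ nats. They deduce running-time bounds for private oracles and, separately, for oracles with short answers. We follow the same accounting idea, but obtain a limit on accuracy that depends jointly on the two budgets.

Our losses draw on the chain constructions of Carmon et al. (2020) and the hidden valleys of Vavasis (1993). The participation bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015). We bound mutual information by a log-Sobolev inequality, as Aras et al. (2019) do, and Fisher information by message length, as Barnes et al. (2020) do.

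## 3 Background and Notation

Norms are Euclidean and information is measured in nats. The letters $c,C$ denote positive absolute constants whose values may change.

**FL Overview.** Let $\mathcal F$ be the class of $1$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. Client $i\in[n]$ holds $f_i\in\mathcal F$, and $F=\frac1n\sum_if_i$. A protocol has *accuracy* $\alpha$ if, on every input, its output satisfies $\|\nabla F(\hat w)\|\le\alpha$ with probability at least $2/3$.

There are at most $T$ rounds. The *public history* $h_t$ consists of the server's coins so far and the releases of earlier rounds. It determines the cohort $S_t\subseteq[n]$ of round $t$, and the final history determines $\hat w$.

Each client in $S_t$ evaluates its loss and any of its derivatives at up to $Q$ points. It chooses these *queries* adaptively, using $h_t$ and coins drawn afresh for this round. The coins may include a secret seed shared by the cohort, as in D²P-Fed. Any state that depends only on the client's loss and the history can be recomputed in each round.

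**Threat Model & Differential Privacy.** The adversary sees the public history, and therefore knows the cohorts. Two inputs are neighbors if they differ in one client's loss.

**Definition 1.** A mechanism is *$\rho$-zCDP* if its output laws on neighbors satisfy $D_a(P\|P')\le a\rho$ for every Rényi order $a>1$. It is *$(\varepsilon,\delta)$-DP* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

**Lemma 1 (Known facts).**

1. *(Bun and Steinke, 2016.) If a $\rho$-zCDP mechanism is run on inputs that differ in $m$ clients, the output laws have KL divergence at most $m^2\rho$.*
2. *(Feldman and Zrnic, 2021.) Suppose round $t$ depends only on the clients in $S_t$ and is $\rho_t$-zCDP given $h_t$, where $h_t$ determines $\rho_t$. If $\sum_{t:i\in S_t}\rho_t\le\rho$ for every client and history, the complete history is $\rho$-zCDP.*
3. *(Canonne et al., 2020.) Adding independent discrete Gaussians $N_{\mathbb Z}(\sigma)$ to an integer vector of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. Also, $\Pr(|N_{\mathbb Z}(\sigma)|\ge x)\le2e^{-x^2/2\sigma^2}$.*

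**Communication in FL.**

**Definition 2 (Secure-aggregation protocol).** The history $h_t$ specifies a finite abelian group $G_t$ and a budget $\rho_t$. Each client in $S_t$ computes an element of $G_t$ from $h_t$ and from its coins and query answers in this round. Only the sum is released, and each client in $S_t$ pays $b_t=\log_2|G_t|$ bits. On every history, the sum must be $\rho_t$-zCDP given $h_t$, and $\sum_{t:i\in S_t}\rho_t\le\rho$ for every $i$.

The protocol uses *$k$ participations* and *$b$ bits* if, for every client and input,

$$\mathbb E\,|\{t:i\in S_t\}|\le k,\qquad \mathbb E\sum_{t:i\in S_t}b_t\le b.$$

The lower bounds that involve only $k$ hold in a larger model.

**Definition 3 (Curated protocol).** A trusted curator with unlimited memory and private coins sees all query answers and chooses each release. The complete history must be either $(\varepsilon,\delta)$-DP with $\delta\le n^{-10}$ or $\varepsilon^2$-zCDP, where $\varepsilon\le1$.

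Curated protocols may correlate noise across rounds, as DP-FTRL does (Kairouz et al., 2021b), and need not use any composition theorem. By Lemma 1(2), a secure-aggregation protocol is a curated protocol with $\varepsilon=\sqrt\rho$.

## 4 Relay Losses

In this section, we construct the hard losses. A clock coordinate moves through $N$ stages. To pass stage $j$, the model must align one of three registers with a hidden vector $c_j$. A weak, noisy pointer to $c_j$ appears only once $c_{j-1}$ has been found.

**Parameters.** Fix an integer $N$ with $200\le N\le n$, a number $n'\le n$ of *informative* clients, and a signal level $\mu$, such that

$$\mu\le1/200,\qquad n'\mu\ge n/N,\qquad n'\mu^2\ge400.\tag2$$

Let $p=\lfloor(d-1)/3\rfloor$. For $j\in[N]$ and $i\in[n']$, draw independent vectors $c_j,\xi_{ij}\sim\mathcal N(0,I_p/p)$, and put $z_{ij}=\mu c_j+\xi_{ij}$. Let $\mathrm{clip}$ be the projection onto the ball of radius $2$. The pointers are

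$$v_{ij}=\frac n{n'\mu}\,\mathrm{clip}(z_{ij})\quad(i\le n'),\qquad v_{ij}=0\quad(i>n').$$

Thus $\|v_{ij}\|\le2N$. Write $\bar v_j=\frac1n\sum_iv_{ij}$.

**Coordinates.** Write $w=(s,y^0,y^1,y^2)\in\mathbb R\times(\mathbb R^p)^3$, ignoring leftover coordinates. Define

$$\varphi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad\varphi_j=\varphi(y^{j\bmod3}),\qquad x_j=\langle\varphi_j,\mathrm{clip}(c_j)\rangle,\qquad x_0=1.$$

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\psi(x)=\theta(10x-1),\qquad\chi(x)=\theta(10x-2),\qquad\Lambda(s)=\int_0^s(1-\theta(u-N))\,du,$$

$$\nu_j(s)=\theta(3(s-j)+4)\,\theta(3(j-s)+1),\qquad\lambda=\frac1{100\max\theta'},\qquad\lambda'=\frac\lambda{100}.$$

The window $\nu_j$ equals $1$ on $[j-1,j]$ and vanishes outside $[j-\frac43,j+\frac13]$.

**Definition 4 (Relay losses).** Let

$$K=1+\sum_{j=1}^N\theta(s-j+1)\big(\chi(x_j)-\chi(x_{j-1})\big),$$

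$$L_j(v)=\psi(x_{j-1})\big(2+\langle v,\varphi_j\rangle\big)+\psi(x_j)(2+x_{j-1}),$$

$$H_i=s-2\Lambda(s)K+\lambda'\sum_{r=0}^2\sqrt{1+\|y^r\|^2}-\lambda\sum_{j=1}^N\nu_j(s)L_j(v_{ij}).$$

Client $i$ holds $f_i=H_i/(C_0N)$, for a large absolute constant $C_0$. The *truncated loss* $f_i^{(j)}$ is obtained by setting $x_l\equiv0$ for all $l\ge j$. In particular, $f_i^{(N+1)}=f_i$. A point $w$ *hits* $l$ if $x_l(w)\ge0.1$.

**Lemma 2 (Properties of relay losses).**

1. *All $f_i^{(j)}$ belong to $\mathcal F$.*
2. *The function $f_i^{(j)}$ depends only on $c_l$ for $l<j$ and on $z_{il}$ for $l\le j$. It agrees with $f_i$ near every point that hits no $l\ge j$.*
3. *Suppose $0.9\le\|c_j\|\le1.1$ and $\|\bar v_j-c_j\|\le0.1$ for all $j$. There is an absolute constant $c_*>0$ such that every $w$ with $\|\nabla F(w)\|<c_*/N$ hits $N$.*

Appendix A contains the proof.

## 5 Algorithm and Privacy Analysis

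### 5.1 Algorithm

By padding, assume that $d$ is a power of two. Let $\ell=C\log d$ for a large constant $C$, and let $\alpha\le1/4$ be a target accuracy. Set

$$\kappa'=\min\{\kappa/\ell,\ 1/\alpha\},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad\Delta=\frac\alpha{2\ell\sqrt d}.$$

Let $R$ be the largest power of two not exceeding $\min\{d,\max\{1,1/\kappa'\}\}$, and let $M=\lceil2\kappa'R+\ell\rceil$. For each *level* $j=0,\dots,J$, put

$$D_j=2^j\alpha,\qquad\gamma_j=\frac{\kappa'\alpha D_j}{4\ell},\qquad B_j=D_j\sqrt{\ell/d},\qquad\sigma_j^2=\frac{2B_j^2\,dM}{\Delta^2R\rho}.$$

Note that $1\le D_J\le2$ and $\gamma_j\le1$. Let $q$ be the least odd integer above $2(nB_J/\Delta+\sigma_J\sqrt\ell)$.

> **Algorithm 1.** Set $w_0=0$. For each step $t=0,1,\dots,\lceil\alpha^{-2}\rceil$:
>
> 1. Let $j\le J$ be maximal such that $2^j$ divides $t$. Define $a_i=\nabla f_i(w_t)$ if $j=J$, and $a_i=\nabla f_i(w_t)-\nabla f_i(w_{t-2^j})$ otherwise.
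> 2. The server announces a fresh randomized Hadamard rotation and splits the rotated coordinates into $R$ equal blocks.
> 3. For each block, run one round over $\mathbb Z_q^{d/R}$:
>    - The server calls each client independently with probability $\gamma_j$, skipping clients already called $M$ times.
>    - Each called client takes this block of its rotated $a_i$, clips the entries to $[-B_j,B_j]$, divides by $\Delta$ and rounds toward zero.
>    - One member of the cohort, if there is any, adds $N_{\mathbb Z}(\sigma_j)$ to each entry. The vectors are summed modulo $q$.
> 4. The server takes centered representatives, multiplies by $\Delta/(\gamma_jn)$ and rotates back, obtaining $\hat a$. It sets $\hat\nabla_t=\hat a$ if $j=J$, and $\hat\nabla_t=\hat\nabla_{t-2^j}+\hat a$ otherwise.
> 5. If $\|\hat\nabla_t\|\le3\alpha$, output $w_t$. Otherwise set $w_{t+1}=w_t-\alpha\hat\nabla_t/\|\hat\nabla_t\|$.
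>
> If no step produces an output, output $0$.

### 5.2 Privacy Analysis

**Theorem 2.** *Algorithm 1 is a secure-aggregation protocol with privacy budget $\rho$.*

*Proof.* The integer sum in a round has sensitivity at most $2(B_j/\Delta)\sqrt{d/R}$. By Lemma 1(3), the noisy sum is $(\rho/M)$-zCDP. Reduction modulo $q$ is post-processing. No client joins more than $M$ rounds. ∎

**Remark: Subsampling.** The server draws the cohorts and is also the adversary. We therefore claim no amplification by subsampling. Sampling is used only to limit how often a client pays.

## 6 Communication Cost & Utility Analysis

### 6.1 Convergence Rate

**Theorem 3.** *Under the hypotheses of Theorem 1, let $\alpha=\ell^C\alpha^*$ for a large constant $C$, and suppose $\alpha\le1/4$. Then Algorithm 1 has accuracy $4\alpha$ and uses at most $k$ participations and $b$ bits.*

Appendix B contains the proof. If $\alpha>1/4$, the output $0$ already has accuracy $4\alpha$. This gives part 1 of Theorem 1.

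### 6.2 Lower Bound

**Theorem 4.** *Let $n_0\le n\le d^2$, $T,Q\le e^{cd}$ and $N\ge200$. Suppose a curated protocol with $k$ participations has accuracy below $c_*/N$.*

*(a) If $N\le n/80000$, then*
$$N^4d\le Cn^2\varepsilon^2k\qquad\text{and}\qquad N^3d\le Cn^2\varepsilon^2.$$
*For a secure-aggregation protocol with $b$ bits, also $N^4d^2\le Cn^2\rho\,b$.*

*(b) If $N\le\sqrt n/20$, then $N^3\le Cnk$. For a secure-aggregation protocol with $b$ bits, also $N^3d\le Cnb$.*

Appendix C contains the proof.

*Proof of Theorem 1, part 2.* Let $a$ be the larger of the first and third terms in the sum in (1), capped at $1$. Since $n\le d^2$ and $\rho\le1$, we have $a\ge n^{-1/2}$. Take $N=\lceil C'/a\rceil$ for a large constant $C'$. Then $N\le n/80000$ once $n_0$ is large, and one of the inequalities in Theorem 4(a) fails. Hence the accuracy is at least $c_*/N\ge ca$.

Now let $a'=\min\{1,(n\kappa)^{-1/3}\}$ and $N=\lceil C'/a'\rceil$. If $N\le\sqrt n/20$, Theorem 4(b) shows in the same way that the accuracy is at least $ca'$. Otherwise $a'\le Cn^{-1/2}\le Ca$, and the first bound suffices. ∎

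**Remark 1: Comparison with cpSGD and D²P-Fed.** The same argument applies to curated protocols, with $\kappa=k$ and $\rho=\varepsilon^2$. Put $E=\sqrt d/(n\varepsilon)\le1$. A protocol that uses each client once has gradient norm $\Omega(E^{1/2}+n^{-1/3})$. Reaching $O(E^{2/3})$ requires $\Omega(E^{-2/3})$ participations. Reusing clients, as D²P-Fed proposes, is thus necessary for optimal accuracy. Correlated noise cannot replace it when participation is public.

**Remark 2: What compression can save.** The rate depends on $b$ and $k$ only through $\min\{k,b/d\}$. For $b\ge d\ell$, Algorithm 1 has $R=1$ and sends whole vectors at $O(\log d)$ bits per coordinate. Spreading the same bits over more rounds, by sketching or any other encoder, improves the worst-case gradient norm by at most logarithmic factors. At the best private accuracy $\alpha$, each client must upload the equivalent of $\tilde\Theta(1/\alpha)$ whole models.

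**Remark 3: Scope.** Clients access their losses through queries, and downloads are free. The bounds involving $b$ use Definition 2, in which budgets are composed round by round and clients keep no secret coins between rounds. We do not prove those bounds for general multiparty protocols.

## 7 Conclusion

We determined, up to logarithms, the gradient norm that secure aggregation can reach for given budgets of privacy, upload and participation. In nonconvex training, privacy and upload enter through their product, and optimal accuracy requires polynomially many participations per client. The case $n>d^2$, and upload bounds that assume only end-to-end privacy, remain open.

## References

- N. Agarwal, P. Kairouz, Z. Liu. The Skellam mechanism for differentially private federated learning. NeurIPS, 2021.
- N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
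- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
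- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML, 2022.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics, 1975.
- P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021a.
- P. Kairouz, H. B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021b.
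- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
- S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.
- L. Wang, R. Jia, D. Song. D²P-Fed: Differentially private federated learning with efficient communication. arXiv preprint, 2020.

## A Proof for Lemma 2

The sum defining $K$ telescopes. We have $K=1$ for $s\le0$ and $K=\chi(x_N)$ for $s\ge N$. For $s\in[j-1,j]$,

$$K=(1-\theta(s-j+1))\,\chi(x_{j-1})+\theta(s-j+1)\,\chi(x_j).$$

Also, $\Lambda(s)=s$ for $s\le N$, and $0\le\Lambda(s)\le N+1$ for $s\ge0$.

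**Part 1.** The map $\varphi$ and its first two derivatives are bounded by absolute constants. At most two windows are nonzero at any $s$, and $\|v_{ij}\|\le2N$. For $s\le0$ we have $s-2\Lambda K=-s$. Hence the gradient and Hessian of $H_i$ have norm $O(N)$, $H_i\ge-O(N)$, and $H_i(0)=O(1)$. The same bounds hold after truncation. Choose $C_0$ accordingly.

**Part 2.** Both $\psi$ and $\chi$ vanish on $(-\infty,0.1]$. If $x_l<0.1$ for all $l\ge j$, then $L_l=0$ for $l>j$, the second term of $L_j$ vanishes, and $\chi(x_l)=0$ for $l\ge j$. What remains is the truncated loss.

**Part 3.** The average $H=\frac1n\sum_iH_i$ has the same form as $H_i$, with pointers $\bar v_j$. Suppose $w$ does not hit $N$. We show that $\|\nabla H(w)\|\ge\lambda'/10$.

Since $|L_j(\bar v_j)|\le8$ and $|\nu_j'|\le3\max\theta'$, the window terms contribute at most $1/2$ to $|\partial_sH|$. The quantity $\partial_s(s-2\Lambda K)$ equals:

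- $-1$ if $s\le0$, or if $s\in[j-1,j]$ and $x_{j-1},x_j\ge0.3$;
- $+1$ if $s\ge N$, or if $s\in[j-1,j]$ and $x_{j-1},x_j\le0.2$.

In these cases $|\partial_sH|\ge1/2$.

In the remaining case, $s\in[j-1,j]$ for some $j\in[N]$. The smaller of $x_{j-1},x_j$, call it $x_a$, is below $0.3$, and the larger exceeds $0.2$. In particular $a\ne0$.

The terms active at $s$ involve at most three consecutive indices. So the register $y=y^{a\bmod3}$ enters only through index $a$ and the square-root term. Writing $\varphi=\varphi(y)$, we get

$$\nabla_yH=\lambda'\varphi-D\varphi(y)\,V,\qquad V=t_1c_a+t_2\bar v_a.$$

Here $t_1,t_2\ge0$, because $s\ge0$, the functions $\psi,\chi$ are nondecreasing, and the factors $2+\langle\bar v_l,\varphi_l\rangle$ and $2+x_l$ are positive.

If $a=j$, the first term of $L_j$ gives $t_2\ge\lambda$. If $a=j-1$, its second term gives $t_1\ge\lambda$. Thus $V=(t_1+t_2)u$, where $t_1+t_2\ge\lambda$ and $\|u-c_a\|\le0.1$. It follows that

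$$\|V\|\ge0.8\lambda,\qquad\langle V/\|V\|,c_a\rangle\ge0.7.$$

Let $r=\sqrt{1-\|\varphi\|^2}$, so that $D\varphi=r(I-\varphi\varphi^\top)$. Suppose for contradiction that $\|\nabla_yH\|<\lambda'/10$.

If $\|\varphi\|\le0.9$, then $\|D\varphi\,V\|\ge r^3\|V\|\ge0.064\lambda>1.1\lambda'$, which is impossible. So $\|\varphi\|>0.9$.

Write $e=\varphi/\|\varphi\|$ and $V=V_\parallel e+V_\perp$, with $V_\perp\perp e$. The two components of $\nabla_yH$ give $r^3V_\parallel\ge0.8\lambda'$ and $r\|V_\perp\|\le0.1\lambda'$. The angle between $V$ and $e$ is therefore at most $1/8$. Hence

$$x_a\ge0.9\,(0.7-1.1/8)>0.3,$$

a contradiction. Take $c_*=\lambda'/(10C_0)$. ∎

## B Proof for Theorem 3

Since $\alpha\le1/4$ and $n\le d^2$, we have $1/\rho\le n^2$ and $1/\alpha\le\sqrt n$. All parameters are thus polynomially bounded in $d$, and $\log_2q\le\ell$.

**Cost.** At most $4/(\alpha D_j)$ steps have level $j$, and $J+1\le\ell$. The expected number of participations of a client is at most

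$$R\sum_{j=0}^J\frac{4\gamma_j}{\alpha D_j}\le R\kappa'\le\max\{\kappa',1\}\le k.$$

Each participation costs at most $\ell d/R$ bits. The expected upload is therefore at most $\kappa'\ell d\le b$.

All cohorts can be sampled in advance. By the Chernoff bound, a given client is drawn more than $M$ times with probability at most $2^{-\ell}$. We may therefore analyze the algorithm without skipping.

**One estimate.** At level $j$ we have $\|a_i\|\le D_j$. Given the past, each of the following statements fails with probability at most $2e^{-\ell/2}$.

- A given rotated coordinate of a given $a_i$ lies in $[-B_j,B_j]$, by Hoeffding's inequality.
- In a given coordinate, the sampling error of the mean of the rounded vectors is at most $B_j\big(\sqrt{\ell/(\gamma_jn)}+\ell/(\gamma_jn)\big)$, by Bernstein's inequality.
- A given noise entry has absolute value at most $\sigma_j\sqrt\ell$, by Lemma 1(3).

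There are polynomially many such statements. With probability at least $2/3$, all of them hold and no client is skipped. Then no sum wraps around modulo $q$, and

$$\Big\|\hat a-\frac1n\sum_ia_i\Big\|\le\Delta\sqrt d+D_j\sqrt\ell\left(\sqrt{\frac\ell{\gamma_jn}}+\frac\ell{\gamma_jn}+\frac1{\gamma_jn}\sqrt{\frac{2\ell dM}{R\rho}}\right).$$

We have $D_j\le2$ and $D_j/\gamma_j=4\ell/(\kappa'\alpha)$. Since $\kappa'\ge1/(d\ell)$, we also have $1/R\le2\ell\kappa'$, and hence $M/R\le C\ell^2\kappa'$. The error is therefore at most

$$\frac\alpha{2\ell}+\ell^{O(1)}\left(\frac1{\sqrt{\kappa'\alpha n}}+\frac1{\alpha n}\sqrt{\frac d{\rho\kappa'}}\right).$$

This is at most $\alpha/\ell$ provided that

$$\alpha^3\ge\frac{\ell^{O(1)}}{n\kappa'}\qquad\text{and}\qquad\alpha^4\ge\frac{\ell^{O(1)}d}{n^2\rho\kappa'}.$$

If $\kappa'=\kappa/\ell$, these conditions follow from the first two terms of (1). If $\kappa'=1/\alpha$, they follow from the third term, which is at least $n^{-1/2}$.

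**Descent.** If step $t$ has level $j<J$, then step $t-2^j$ has a higher level. So $\hat\nabla_t$ is a sum of at most $J+1$ estimates whose targets telescope to $\nabla F(w_t)$. Hence $\|\hat\nabla_t-\nabla F(w_t)\|\le\alpha$.

A step that does not stop decreases $F$ by at least $2\alpha^2-\alpha^2/2$. Since $F(0)-\inf F\le1$, some step stops. Its output has gradient norm at most $4\alpha$. ∎

## C Proof for Theorem 4

Run the protocol on relay losses with the following parameters.

- For part (a), take $\mu=1/200$ and $n'=\lceil200n/N\rceil\le400n/N$.
- For part (b), take $\mu=1/N$ and $n'=n$.

Both choices satisfy (2). Put $\beta=10^{-4}$. We take $n_0$ large and the constant in $T,Q\le e^{cd}$ small, so that $\ln(nTQ)$ is a sufficiently small multiple of $p$.

### C.1 Preliminaries

Halt the protocol just before the informative clients would together exceed $10n'k$ participations or, in the secure-aggregation case, $10n'b$ bits. This rule depends only on the history, so it preserves privacy. By Markov's inequality, the success probability remains at least $2/3-1/5>0.45$.

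Pad with empty rounds, and let the last round $T$ be an added round in which a dummy uninformative client queries $\hat w$.

Let $P,P'$ be the laws of the complete history on neighboring inputs, and set $\delta=0$ in the zCDP case. We use two consequences of privacy. First, for every event $E$,

$$P(E)\le3\sqrt{P'(E)}+\delta.\tag3$$

Second, if $\mathbb E_{P'}X=0$ and $X$ has second moment at most $V$ under both laws, then

$$\mathbb E_PX\le3\varepsilon\sqrt{\mathbb E_{P'}X^2}+4\sqrt{\delta V}.\tag4$$

Under zCDP, both follow from Cauchy–Schwarz and $\mathbb E_{P'}(dP/dP')^2\le e^{2\varepsilon^2}$.

Under $(\varepsilon,\delta)$-DP, (3) is immediate. For (4), truncate the positive and negative parts of $X$ at a level $B$ and apply the definition to each. This gives $\mathbb E_PX\le\sinh(\varepsilon)\,\mathbb E_{P'}|X|+2\delta B+2V/B$. Then optimize over $B$.

Both inequalities remain valid when the pair of inputs is random and $E$ or $X$ also depends on that randomness.

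We also use two facts about a law $\pi$ and the Gaussian $\mathcal N=\mathcal N(0,I/p)$, in any dimension:

$$\frac p2\|\mathrm{mean}(\pi)\|^2\le\mathrm{KL}(\pi\|\mathcal N)\le\frac1{2p}\,\mathbb E_\pi\Big\|\nabla\ln\frac{d\pi}{d\mathcal N}\Big\|^2.\tag5$$

The left inequality is the variational formula for KL with a linear test function. The right one is the Gaussian log-Sobolev inequality (Gross, 1975).

### C.2 An idealized run

Draw independent $\zeta_j\sim\mathcal N(0,I_p/p)$ and put $u_j=c_j+\zeta_j/40$. These vectors are used only in the analysis. Let $\mathcal G$ be the event that, for all $i$ and $j$,

$$0.9\le\|c_j\|\le1.1,\qquad\|z_{ij}\|\le2,\qquad\|\zeta_j\|\le2,\qquad\|\bar v_j-c_j\|\le0.1.$$

Gaussian norm concentration and (2) give $\Pr(\mathcal G)\ge1-CnNe^{-cp}$.

Fix a history $h$ and a vector $u\in\mathbb R^p$. Consider client $i$ started on $h$ with the loss $f_i^{(j)}$. Let $\pi_{ij}(h,u\mid z_i)$ be the probability, over its coins, that it makes a query with $\langle\varphi_j,u\rangle\ge0.05$. This probability is zero for clients outside the cohort.

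Let $\pi_{ij}(h,u)$ be the average of this quantity over independent $z_{il}\sim\mathcal N(\mu c_l,I/p)$ for $l<j$, and a *centered* $z_{ij}\sim\mathcal N(0,I/p)$. Define

$$U_j(h)=\{u:\ \max_i\pi_{ij}(h,u)>e^{-\beta p}\}.$$

This set depends only on $h$ and $c_1,\dots,c_{j-1}$.

For a fixed vector $\varphi$ of norm at most $1$, we have $\Pr(\langle\varphi,u_j\rangle\ge0.05)\le e^{-p/1000}$. By Markov's inequality, for every fixed $h$ and $c_1,\dots,c_{j-1}$,

$$\Pr(u_j\in U_j(h))\le(n+1)Q\,e^{\beta p-p/1000}\le e^{-\beta p}.\tag6$$

The *ideal run* uses the same coins as the real run and starts in stage $1$. At the beginning of round $t$, while the current stage $j\le N$ satisfies $u_j\in U_j(h_t)$, it sets $\tau_j=t$ and advances to stage $j+1$. It then executes the round with the losses $f_i^{(j)}$ of the current stage $j$. Set $\tau_j=\infty$ if stage $j$ is never completed.

**Lemma 3.** *With probability at least $1-\eta$, where $\eta=2n^{-9}$, the event $\mathcal G$ holds and no query made in a stage $j$ of the ideal run hits any $l\ge j$. On this event the two runs coincide. Moreover, $\Pr(\tau_N\le T)\ge0.4$.*

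*Proof.* By Lemma 2(2), the runs coincide until the first such hit. We bound two kinds of first hit.

*A hit with $l>j$.* The part of the ideal run that takes place in stages below $l$ is independent of $c_l$. All hits of this kind therefore have total probability at most $NT(n+1)Qe^{-p/1000}$.

*A hit with $l=j$.* On $\mathcal G$, the query satisfies $\langle\varphi_j,u_j\rangle\ge0.05$, while $u_j\notin U_j(h_t)$. Since this is the first hit, $h_t$ is also the real history.

In the real run, let $\mathcal B_i$ be the event that $\max_l\|c_l\|\le1.1$ and, for some $t$ and $j$,

$$u_j\notin U_j(h_t)\qquad\text{and}\qquad\pi_{ij}(h_t,u_j\mid z_i)>e^{-\beta p/8}.$$

This event is empty for uninformative clients.

For an informative client $i$, suppose first that the history is generated with $z_i$ replaced by an independent copy given $c$. Then $z_i$ is independent of the history and $\zeta$, given $c$. The likelihood ratio of $\mathcal N(\mu c_j,I/p)$ to $\mathcal N(0,I/p)$ has second moment $e^{\mu^2p\|c_j\|^2}$. So whenever $u_j\notin U_j(h_t)$ and $\|c_j\|\le1.1$, Cauchy–Schwarz gives

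$$\mathbb E_{z_i}\,\pi_{ij}(h_t,u_j\mid z_i)\le e^{\mu^2p\|c_j\|^2/2}\,e^{-\beta p/2}\le e^{-\beta p/4}.$$

In this experiment, $\mathcal B_i$ has probability at most $TNe^{-\beta p/8}$. By (3), its probability in the real run is at most $3\sqrt{TN}e^{-\beta p/16}+\delta$.

The clients' coins in round $t$ are independent of $(h_t,c,\zeta,z)$. Hence the probability that $\mathcal G$ holds, no $\mathcal B_i$ occurs, and the first hit has $l=j$ is at most $T(n+1)Ne^{-\beta p/8}$.

Adding all the failure probabilities gives $n\delta+e^{-cp}\le\eta$.

Finally, suppose none of these failures occurs and the protocol succeeds. Its output hits $N$ by Lemma 2(3). The last round must then be in stage $N+1$. ∎

### C.3 A typical stage reveals $\Omega(d)$ nats

Let $m=\min\{n',\,100n'k/N\}$. In the ideal run, let $\tau_j'$ be the first round $t$ at which one of the following holds:

- $t=\tau_j$;
- $t=T$;
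- executing round $t$ would bring the number of distinct informative clients used in stage $j$ above $m$.

Put $Y_j=h_{\tau_j'}$. Let $A_j$ be the set of informative clients used in stage $j$ before round $\tau_j'$, so that $|A_j|\le m$. Write $W_j=(c_l,\zeta_l)_{l<j}$. The set $A_j$ is determined by $(Y_j,W_j)$.

**Lemma 4.** *In the ideal run,*

$$I(\zeta_j;Y_j\mid c_j,W_j)\le\ln T\qquad\text{and}\qquad\sum_{j=1}^NI(c_j;Y_j\mid W_j)\ge\beta pN/4.$$

*Proof.* Consider the run that never advances beyond stage $j$. Its history is independent of $\zeta_j$ given $(c_j,W_j)$, and $Y_j$ is one of its $T$ prefixes. This proves the first bound.

The informative clients participate at most $10n'k$ times in total. So the third stopping condition applies to at most $N/10$ stages, and to none if $m=n'$. By Lemma 3,

$$\sum_j\Pr(u_j\in U_j(Y_j))\ge0.4\cdot0.9N\ge N/3.$$

If $u_j$ and $Y_j$ were independent given $W_j$, each of these events would have probability at most $e^{-\beta p}$, by (6). Data processing for KL divergence gives

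$$I(u_j;Y_j\mid W_j)\ge\beta p\,\Pr(u_j\in U_j(Y_j))-\ln2.$$

Since $u_j$ is a function of $(c_j,\zeta_j)$, we also have $I(u_j;Y_j\mid W_j)\le I(c_j;Y_j\mid W_j)+\ln T$. Sum over $j$. ∎

### C.4 The upload bound in part (a)

Assume the protocol is a secure-aggregation protocol. Let $m_t$ be the number of informative clients in $S_t$. Let $W_j^+$ consist of $W_j$ and all $z_{il}$ with $l<j$.

Since $c_j$ is independent of $W_j^+$, any law $\mathsf Q$ that depends only on $W_j^+$ satisfies

$$I(c_j;Y_j\mid W_j)\le I(c_j;Y_j\mid W_j^+)\le\mathbb E\,\mathrm{KL}\Big(\mathrm{law}\big(Y_j\mid W_j^+,c_j,\zeta_j,(z_{ij})_i\big)\,\Big\|\,\mathsf Q\Big).$$

Define $\mathsf Q$ as follows. It stops at a uniformly random round in $[T]$ and follows the ideal run until stage $j$ begins. After that, it draws each release from one of two laws:

- the uniform law on $G_t$, if $b_t\le m_t^2\rho_t$;
- otherwise, the law of the sum under the losses $f_i^{(j)}$ with every $z_{ij}$ set to $0$.

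The true release has KL divergence at most $b_t$ from the first law. By Lemma 1(1), it has KL divergence at most $m_t^2\rho_t$ from the second.

Given the conditioning variables, $\tau_j'$ is a stopping time of the history. The chain rule therefore gives

$$I(c_j;Y_j\mid W_j)\le\ln T+\mathbb E\sum_{t\text{ in stage }j}\min\{b_t,\ m_t^2\rho_t\}.$$

Each round belongs to one stage. On every history,

$$\sum_t\min\{b_t,m_t^2\rho_t\}\le\sum_tm_t\sqrt{b_t\rho_t}\le\Big(\sum_tm_tb_t\Big)^{1/2}\Big(\sum_tm_t\rho_t\Big)^{1/2}\le n'\sqrt{10b\rho}.$$

Lemma 4 now gives $\beta pN/5\le n'\sqrt{10b\rho}$. Since $n'\le400n/N$, we conclude that $N^4d^2\le Cn^2\rho b$.

### C.5 From information to correlation

Return to general curated protocols. In the ideal run, define

$$g_j=\mathbb E\Big[\sum_{i\le n'}\xi_{ij}\ \Big|\ Y_j,c_j,W_j\Big],\qquad\Gamma=\sum_j\mathbb E\|g_j\|^2.$$

Before round $\tau_j'$, the vector $\xi_{ij}$ has no effect on the run unless client $i$ is called in stage $j$. Its conditional mean is therefore zero on $\{i\notin A_j\}$. So the sum defining $g_j$ may be restricted to $A_j$.

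**Lemma 5.** $\Gamma\ge\beta N/(5\mu^2)$.

*Proof.* Condition on $W_j$. The history $Y_j$ depends on $c_j$ only through the Gaussian observations $z_{ij}=\mu c_j+\xi_{ij}$ and $u_j=c_j+\zeta_j/40$. Its likelihood is thus smooth in $c_j$. Its score is the conditional expectation of the score of these observations:

$$\nabla_{c_j}\ln P(Y_j\mid c_j,W_j)=p\,\big(\mu g_j+40\,\mathbb E[\zeta_j\mid Y_j,c_j,W_j]\big).$$

Apply the right inequality of (5) to the posterior of $c_j$. This gives

$$I(c_j;Y_j\mid W_j)\le p\mu^2\,\mathbb E\|g_j\|^2+1600\,p\,\mathbb E\big\|\mathbb E[\zeta_j\mid Y_j,c_j,W_j]\big\|^2.$$

By the left inequality of (5) and the first bound of Lemma 4, the last term is at most $3200\ln T$. Sum over $j$ and apply the second bound of Lemma 4. ∎

### C.6 The remaining bounds in part (a)

Here $\mu=1/200$, so $\Gamma\ge0.8N$. Put

$$\hat g_j=g_j\,\mathbf 1\{\|g_j\|\le n^2\},\qquad\hat\Gamma=\sum_j\mathbb E\|\hat g_j\|^2.$$

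Jensen's inequality gives $\mathbb E\|g_j\|^4\le3n^2$. Hence $\hat\Gamma\ge\Gamma-3N/n^2\ge0.8N-1$.

For each informative client, define

$$X_i=\sum_j\mathbf 1\{i\in A_j\}\,\langle\hat g_j,\xi_{ij}\rangle.$$

In the ideal run, $\sum_i\mathbb EX_i=\hat\Gamma$.

Fix a version of each conditional expectation $g_j$. Then $A_j$ and $\hat g_j$ are functions of the complete history and $(c,\zeta)$, so $X_i$ can be evaluated on any run. We always have $|X_i|\le n^2\sum_j\|\xi_{ij}\|$, and hence $\mathbb EX_i^2\le n^6$. By Lemma 3, passing from the ideal run to the real run changes $\mathbb EX_i$ by at most $2\sqrt{\eta n^6}$.

Now generate the real history with $z_i$ replaced by an independent copy given $c$, keeping the original $\xi_{ij}$ in $X_i$. Write $\mathbb E'$ for expectation in this experiment. The history and $(c,\zeta)$ have their real joint law, and they are independent of $(\xi_{ij})_j$. Therefore

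$$\mathbb E'X_i=0,\qquad\mathbb E'X_i^2=\frac1p\,\mathbb E_{\rm real}\sum_j\mathbf 1\{i\in A_j\}\,\|\hat g_j\|^2.$$

Since $|A_j|\le m$, Lemma 3 gives

$$\sum_i\mathbb E'X_i^2\le\frac mp\,(\hat\Gamma+\eta n^5)\le\frac mp\,(\hat\Gamma+1).$$

Apply (4) to each $X_i$, sum over $i$, and use Cauchy–Schwarz:

$$\hat\Gamma\le3\varepsilon\sqrt{\frac{n'm\,(\hat\Gamma+1)}p}+n\Big(2\sqrt{\eta n^6}+4\sqrt{\delta n^6}\Big).$$

The last term is at most $1$ for $n\ge n_0$. Hence

$$\frac N2\le\frac{(\hat\Gamma-1)^2}{\hat\Gamma+1}\le\frac{9\varepsilon^2n'm}p.$$

Recall that $n'\le400n/N$. Using $m\le100n'k/N$ gives $N^4d\le Cn^2\varepsilon^2k$. Using $m\le n'$ gives $N^3d\le Cn^2\varepsilon^2$.

### C.7 Part (b)

Here $n'=n$ and $\mu=1/N$, so Lemma 5 gives $\Gamma\ge\beta N^3/5$. We bound $\Gamma$ from above in two ways.

**Participations.** Each client enters $A_j$ before $\xi_{ij}$ has affected the run. Adding the vectors $\xi_{ij}$ in order of entry therefore produces a martingale. By Jensen's inequality,

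$$\Gamma\le\sum_j\mathbb E\Big\|\sum_{i\in A_j}\xi_{ij}\Big\|^2=\sum_j\mathbb E|A_j|\le10nk.$$

Thus $N^3\le Cnk$.

**Bits.** Assume the protocol is a secure-aggregation protocol, and condition on $(W_j^+,c_j,\zeta_j)$. Refine $Y_j$ to a record $Z_j$ that also contains the shared seeds and individual messages of stage $j$ before round $\tau_j'$. Reveal these one at a time, with each round's seed first.

Each message depends on only one of the vectors $\xi_{ij}$. These vectors therefore stay conditionally independent, and a message changes the conditional mean of its sender's vector only. The martingales of conditional means of different clients are thus orthogonal. By Jensen's inequality and (5), with the conditioning left implicit,

$$\mathbb E\|g_j\|^2\le\sum_i\mathbb E\big\|\mathbb E[\xi_{ij}\mid Z_j]\big\|^2\le\frac2p\,I\big((\xi_{ij})_i;Z_j\big)\le\frac2p\,\mathbb E[\text{bits uploaded in stage }j].$$

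Summing over $j$ gives $\Gamma\le20nb/p$. Thus $N^3d\le Cnb$. ∎
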